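# A short proof of the limit formula for Laplace approximations of diffusion densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Markussen (2009) approximated the density of a discrete partial observation of a multidimensional diffusion by making the Brownian motion piecewise linear, adding a small observation error, and applying Laplace's method. His main theorem identifies the limit as first the mesh and then the error vanish. We give a short deterministic proof. We assume $\mathcal C^2$ coefficients with bounded first derivatives, an invertible diffusion matrix, and MAP estimators that are unique for small errors and converge as the error vanishes. Factoring out the Gauss–Newton part of the Hessian makes the approximation continuous at zero mesh and zero error, so both limits follow by substitution. The operators involved need not be of trace class, and their traces are taken along the discretization.

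*Key words:* Stochastic differential equation, discrete partial observation, maximum a posteriori estimation, Laplace approximation, second variation

*MSC:* 60H10, 60H35, 47N30

## 1 Introduction

The likelihood of a discretely observed diffusion is an integral over Brownian paths, and it can seldom be evaluated in closed form. Let the $q$-dimensional process $X$ be driven by a $d$-dimensional Brownian motion $B$ through the Stratonovich equation

$$
dX(t)=b(X(t))\,dt+\sigma(X(t))\circ dB(t),\qquad X(0)=x_0 .
$$

Given times $0=t_0<t_1<\dots<t_J=T$ and matrices $P_j\in\mathbb R^{q_j\times q}$ of rank $q_j$, we observe

$$
Y=\{P_jX(t_j)\}_{j=1,\dots,J}\in\mathbb R^M,\qquad M=q_1+\dots+q_J .
$$

Markussen [5] replaced $B$ by a polygon with $N$ pieces, added a Gaussian error of size $\epsilon$ to $Y$, and formed the Laplace approximation $\widehat p_N^{\,\epsilon}(y)$ of the resulting density. His main result [5, Theorem 6] evaluates $\lim_{\epsilon\to0}\lim_{N\to\infty}\widehat p_N^{\,\epsilon}(y)$ and expresses the operator determinant in the answer through resolvents. It assumes smooth nondegenerate coefficients and convergent maximum a posteriori (MAP) estimators. This paper gives a simpler proof of both assertions.

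The original proof obtains convergence of the estimators from the Wong–Zakai theorem. It controls the residuals through Tonelli's regularity theory and jump conditions for the Euler–Lagrange equation, computes the second variation by product integration, and expands a product of four operators. We know of no other proof. Thygesen [9] studies the continuum limit of a related scheme for a single, fully observed transition, using a Girsanov transformation and a weak noise approximation. Determinants of second variations also govern the small noise asymptotics of Bismut [3] and Ben Arous [2]. Agrachev [1] and Schorlepp & Grafke [7] show that such second variations are in general Hilbert–Schmidt but not of trace class.

The idea of our proof can be seen in finite dimensions. The Hessian in Laplace's method has the form $I+\epsilon^{-2}G^\top G+A$, where $G$ is the derivative of the observation map and $A$ contains its second derivative. With $W=(I+\epsilon^{-2}G^\top G)^{-1/2}$ we have

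$$
\epsilon^{2M}\det(I+\epsilon^{-2}G^\top G+A)=\det(\epsilon^2I+GG^\top)\,\det(I+WAW),
$$

$$
W^2=I-G^\top(\epsilon^2I+GG^\top)^{-1}G .
$$

The right hand sides make sense at $\epsilon=0$, where $W$ becomes the projection on $\ker G$. The operator $A$ also contains a factor $\epsilon^{-2}$, but the first order condition for a minimum removes it. Thus the Laplace approximation is the value of a single function of $\epsilon$, $N$ and the estimator, and we only have to check that this function is continuous.

The individual devices are known. The determinant identity with $A=0$ is used in [9, Section 3.3], and the treatment of the residual is that of the quadratic penalty method [6, Chapter 17]. Splitting a log-determinant into a trace and a Hilbert–Schmidt continuous remainder goes back to Hilbert and Carleman [8], and Ludewig [4, Theorem 2.3] applies it to finite sections. Integration over an auxiliary parameter $z$ is taken from [5].

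Section 2 fixes the assumptions and the meaning of the trace. Sections 3 and 4 treat the first and second variation, and Section 5 states and proves the theorem. In Section 6 we show that the proof also applies to the explicit kernel printed in [5], which can differ from the second variation. We use no result from [5], only textbook facts on differential equations and Hilbert space operators. Numbered references to [5] are to its preprint version.

## 2 Controls, traces and regularity conditions

Let $\mathcal K=L^2([0,T];\mathbb R^d)$ with norm $\|\cdot\|$. Its elements are the derivatives of Cameron–Martin paths. Divide $[0,T]$ into $N$ intervals $\Delta_1,\dots,\Delta_N$ of equal length. Let $\mathcal K_N$ consist of the functions that are constant on each interval, and let $\Pi_N$ be the orthogonal projection on $\mathcal K_N$. We put $\mathcal K_\infty=\mathcal K$ and $\Pi_\infty=I$.

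The following conditions are in force throughout. The first is weaker than its counterpart in [5], and the second is the same.

**(A1)** The coefficients $b$ and $\sigma$ are of class $\mathcal C^2$ with bounded first derivatives.

**(A2)** For all $x$ the matrix $\sigma(x)\sigma(x)^\top$ is invertible.

Write $V(x,v)=b(x)+\sigma(x)v$. For $u\in\mathcal K$ the function $V(\cdot,u(t))$ has the integrable Lipschitz constant $C(1+|u(t)|)$. Hence the equation

$$
\dot x(t)=V(x(t),u(t)),\qquad x(0)=x_0, \tag{1}
$$

has a unique solution $x=x_u$. The observation map $F:\mathcal K\to\mathbb R^M$ is $F(u)=\{P_jx_u(t_j)\}_j$.

**Lemma 1.** *The map $u\mapsto x_u$ from $\mathcal K$ to $\mathcal C([0,T];\mathbb R^q)$ is of class $\mathcal C^2$. It takes weakly convergent sequences to uniformly convergent sequences.*

**Proof.** The map $(x,u)\mapsto x-x_0-\int_0^\cdot V(x,u)\,ds$ is $\mathcal C^2$, since $V$ is $\mathcal C^2$ in $x$ and affine in $u$. Its derivative in $x$ is invertible, since linear equations with integrable coefficients are uniquely solvable. The implicit function theorem gives the first claim.

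If $u_n\to u$ weakly, then the functions $r_n(t)=\int_0^t\sigma(x_u)(u_n-u)\,ds$ are equicontinuous and tend to zero pointwise, hence uniformly. Gronwall's inequality gives

$$
\sup|x_{u_n}-x_u|\le\sup|r_n|\,\exp\Big(C\int_0^T(1+|u_n|)\,ds\Big)\longrightarrow0 .\qquad\square
$$

For a bounded operator $S$ on $\mathcal K$ we define

$$
\operatorname{Tr}S=\lim_{N\to\infty}\operatorname{tr}(\Pi_NS\Pi_N)
$$

whenever the limit exists. Since $\Pi_N\to I$ strongly, this linear functional equals the usual trace $\operatorname{tr}$ on trace class operators. It is our interpretation of the symbol $\operatorname{tr}_{\mathcal K}$ in [5]. Example 1 shows that an extension of the usual trace is needed.

Let $\mathcal S$ be the set of self-adjoint Hilbert–Schmidt operators $K\ge-I$ for which $\operatorname{Tr}K$ exists. If $I+K$ is singular, we put $\operatorname{Tr}\log(I+K)=-\infty$.

**Lemma 2.** *For $K\in\mathcal S$ we have*

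$$
\operatorname{Tr}\log(I+K)=\operatorname{Tr}K-\int_0^1z\operatorname{tr}\big[K(I+zK)^{-1}K\big]\,dz=\int_0^1\operatorname{Tr}\big[(I+zK)^{-1}K\big]\,dz . \tag{2}
$$

*If $K_n\in\mathcal S$ converges to $K$ in Hilbert–Schmidt norm and $\operatorname{Tr}K_n\to\operatorname{Tr}K$, then $\operatorname{Tr}\log(I+K_n)\to\operatorname{Tr}\log(I+K)$.*

**Proof.** Sum the identity $\kappa-\log(1+\kappa)=\int_0^1z\kappa^2(1+z\kappa)^{-1}dz$ over the eigenvalues of $K$. If $I+K$ is invertible, the sum is finite and is the trace of the nonnegative operator $K-\log(I+K)$. Otherwise it is $+\infty$. This proves the first equality. The second follows from $(I+zK)^{-1}K=K-zK(I+zK)^{-1}K$.

Along $K_n$, the integrands in the middle of eq. (2) are nonnegative and converge for every $z<1$. If $I+K$ is invertible, they are uniformly bounded for large $n$, so the integrals converge. If not, the integrals tend to $+\infty$ by Fatou's lemma. $\square$

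## 3 MAP estimators and their multipliers

Fix $u\in\mathcal K$ and write $x=x_u$. Let $U$ solve $\dot U=V_x(x,u)U$ with $U(0)=I$, and put

$$
\Gamma(t,s)=U(t)U(s)^{-1}\sigma(x(s)).
$$

By Gronwall's inequality, $U$, $U^{-1}$ and $\Gamma$ depend continuously on $u$ in the supremum norm. Differentiating eq. (1) in the direction $g\in\mathcal K$, we find that the variation $\xi_g$ of $x$ satisfies

$$
\dot\xi_g=V_x\xi_g+\sigma(x)g,\qquad \xi_g(t)=\int_0^t\Gamma(t,s)g(s)\,ds . \tag{3}
$$

The derivative $G=G(u)$ of $F$ at $u$ is therefore

$$
Gg=\int_0^T\gamma(s)^\top g(s)\,ds,\qquad \gamma(s)=\big\{1_{s\le t_j}\Gamma(t_j,s)^\top P_j^\top\big\}_j\in\mathbb R^{d\times M}.
$$

This is the function $\gamma$ of [5]. For $\lambda=\{\lambda_j\}_j\in\mathbb R^M$ we have $G^\top\lambda=\sigma(x)^\top w$, where

$$
w(s)=\sum_{j:\,t_j\ge s}\big(P_jU(t_j)U(s)^{-1}\big)^\top\lambda_j . \tag{4}
$$

If $G^\top\lambda=0$, then (A2) makes the step function $U^\top w$ vanish. Taking differences of its values gives $U(t_j)^\top P_j^\top\lambda_j=0$ for every $j$, so $\lambda=0$. Thus *the matrix $GG^\top=\int_0^T\gamma^\top\gamma\,ds$ is invertible for every $u$*.

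Fix $y\in\mathbb R^M$, and for $\epsilon>0$ define the energy

$$
E_\epsilon(u)=\tfrac12\|u\|^2+\tfrac1{2\epsilon^2}|F(u)-y|^2 .
$$

Let $u_N^\epsilon$ be any minimizer of $E_\epsilon$ over $\mathcal K_N$. For $N<\infty$ one exists by coercivity. We write $u^\epsilon=u^\epsilon_\infty$, and we let $\widehat u$ denote a minimizer of $\|u\|$ subject to $F(u)=y$. These are the time derivatives of the MAP estimators $\widehat B_N^{(\epsilon)}$, $\widehat B^{(\epsilon)}$ and $\widehat B$ of [5].

**Lemma 3.** *If $E_\epsilon$ has a unique minimizer $u^\epsilon$ in $\mathcal K$, then $u_N^\epsilon\to u^\epsilon$ in norm as $N\to\infty$.*

**Proof.** We have $E_\epsilon(u_N^\epsilon)\le E_\epsilon(\Pi_Nu^\epsilon)\to\min E_\epsilon$, so $u_N^\epsilon$ is a bounded minimizing sequence. By Lemma 1 and weak lower semicontinuity of the norm, every weak subsequential limit is a minimizer. Hence $u_N^\epsilon\to u^\epsilon$ weakly. Now both $E_\epsilon(u_N^\epsilon)$ and $F(u_N^\epsilon)$ converge to their values at $u^\epsilon$, so $\|u_N^\epsilon\|\to\|u^\epsilon\|$. $\square$

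Write $G_N=G\Pi_N$. At $u=u_N^\epsilon$, for any $N\le\infty$, the first order condition reads $u+\epsilon^{-2}G_N^\top(F(u)-y)=0$. Applying $G_N$ gives

$$
\epsilon^{-2}(F(u)-y)=-(G_NG_N^\top)^{-1}G_Nu , \tag{5}
$$

provided that $G_NG_N^\top$ is invertible. The right hand side does not contain $\epsilon$. This identity replaces the Euler–Lagrange analysis in [5].

## 4 Kernel and trace of the curvature operator

For $u\in\mathcal K$ and $\lambda\in\mathbb R^M$, let $A=A(u,\lambda)$ be the self-adjoint operator defined by

$$
\langle g,Ah\rangle=\lambda^\top D^2F(u)[g,h].
$$

Then

$$
D^2E_\epsilon(u)=I+\epsilon^{-2}G^\top G+A\big(u,\epsilon^{-2}(F(u)-y)\big). \tag{6}
$$

**Proposition 1.** *The operator $A(u,\lambda)$ is Hilbert–Schmidt and $\operatorname{Tr}A(u,\lambda)$ exists. If $(u_n,\lambda_n)\to(u,\lambda)$ and $N_n\to\infty$, where $N_n=\infty$ is allowed, then $A_n=\Pi_{N_n}A(u_n,\lambda_n)\Pi_{N_n}$ converges to $A(u,\lambda)$ in Hilbert–Schmidt norm, and $\operatorname{Tr}A_n\to\operatorname{Tr}A(u,\lambda)$.*

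**Proof.** Differentiating the differential equation in (3) in the direction $h$ shows that the second variation $\eta$ of $x$ solves

$$
\dot\eta=V_x\eta+f,\qquad\eta(0)=0,\qquad f=V_{xx}[\xi_g,\xi_h]+(D\sigma\,\xi_h)g+(D\sigma\,\xi_g)h .
$$

Variation of constants and eq. (4) give

$$
\langle g,Ah\rangle=\int_0^Tw^\top f\,dt=\int_0^T\big(\xi_g^\top m\,\xi_h+g^\top c\,\xi_h+h^\top c\,\xi_g\big)\,dt ,
$$

where $m(t)=D_x^2\big(w(t)^\top V(x,u(t))\big)$ and $c(t)=D_x\big(\sigma(x)^\top w(t)\big)$ are evaluated at $x=x(t)$. Inserting the integral in (3), we see that $A$ has the kernel

$$
a(t,s)=c(t)\Gamma(t,s)+\int_t^T\Gamma(r,t)^\top m(r)\Gamma(r,s)\,dr\qquad(s\le t), \tag{7}
$$

with $a(t,s)=a(s,t)^\top$ for $s>t$. This kernel has two properties.

1. It is bounded and depends continuously on $(u,\lambda)$ in the supremum norm. Indeed, $\Gamma$ and $c$ have this property, and $m$ depends continuously on $(u,\lambda)$ in $L^1$.
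2. The scalar function $\operatorname{tr}a(t,s)$ is continuous at $(t,t)$ for $t\notin\{t_1,\dots,t_J\}$. Indeed, eq. (7) is continuous there, and transposition preserves the trace.

By property 1, $A$ is Hilbert–Schmidt and $A(u_n,\lambda_n)\to A$ in that norm. Also $\Pi_NA\Pi_N\to A$ in that norm, since $\Pi_N\to I$ strongly. Hence $A_n\to A$.

By property 2 and bounded convergence,

$$
\operatorname{tr}(\Pi_NA\Pi_N)=\frac NT\sum_{i=1}^N\int_{\Delta_i}\int_{\Delta_i}\operatorname{tr}a(t,s)\,ds\,dt\longrightarrow\int_0^T\operatorname{tr}a(t,t)\,dt .
$$

Replacing $a$ by another kernel $a'$ changes these expressions by at most $T\sup|\operatorname{tr}(a'-a)|$, uniformly in $N$. Property 1 now gives $\operatorname{Tr}A_n\to\operatorname{Tr}A$. $\square$

## 5 The limit of the Laplace approximations

The derivative $\dot B_N$ of the Brownian polygon is a standard Gaussian vector in the Euclidean space $\mathcal K_N$. If $R$ is an independent standard Gaussian vector in $\mathbb R^M$, then $F(\dot B_N)+\epsilon R$ has the density

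$$
p_N^\epsilon(y)=(2\pi\epsilon^2)^{-M/2}(2\pi)^{-Nd/2}\int_{\mathcal K_N}e^{-E_\epsilon(u)}\,du .
$$

Its Laplace approximation $\widehat p_N^{\,\epsilon}(y)$ replaces $E_\epsilon$ by its second order Taylor polynomial at $u_N^\epsilon$. Thus

$$
-2\log\widehat p_N^{\,\epsilon}(y)=M\log(2\pi)+2E_\epsilon(u_N^\epsilon)+\log\Big(\epsilon^{2M}\det D^2(E_\epsilon|_{\mathcal K_N})(u_N^\epsilon)\Big), \tag{8}
$$

with the convention $\log0=-\infty$.

The following is [5, Theorem 6]. Uniqueness of $u^\epsilon$ is also required there, through [5, Theorem 4]. We do not need the further assumption, made in that result, that the minimizer is well separated.

**Theorem 1.** *Assume (A1) and (A2). Suppose that $E_\epsilon$ has a unique minimizer $u^\epsilon$ for all small $\epsilon>0$, and that $u^\epsilon\to\widehat u$ in $\mathcal K$ as $\epsilon\to0$. Put $\widehat G=G(\widehat u)$, and let $\widehat Q$ be the orthogonal projection on $\ker\widehat G$. Then*

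$$
\widehat A=\lim_{\epsilon\to0}A\big(u^\epsilon,\epsilon^{-2}(F(u^\epsilon)-y)\big)
$$

*exists in Hilbert–Schmidt norm, $\widehat Q\widehat A\widehat Q\in\mathcal S$, and*

$$
\lim_{\epsilon\to0}\lim_{N\to\infty}\big(-2\log\widehat p_N^{\,\epsilon}(y)\big)=M\log(2\pi)+\|\widehat u\|^2+\log\det(\widehat G\widehat G^\top)+\operatorname{Tr}\log(I+\widehat Q\widehat A\widehat Q). \tag{9}
$$

*The limits are taken in $[-\infty,\infty)$, and the value is finite exactly when $I+\widehat Q\widehat A\widehat Q$ is invertible. Moreover, with $H_z=(I+z\widehat A)^{-1}$,*

$$
\operatorname{Tr}\log(I+\widehat Q\widehat A\widehat Q)=\int_0^1\Big(\operatorname{Tr}[H_z\widehat A]-\operatorname{tr}\big[(\widehat GH_z\widehat G^\top)^{-1}\widehat GH_z\widehat AH_z\widehat G^\top\big]\Big)\,dz , \tag{10}
$$

*where the integrand is defined for all but finitely many $z$.*

**Proof.** For $\epsilon\ge0$, $N\le\infty$ and $u\in\mathcal K$ with $G_NG_N^\top$ invertible, define

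$$
\begin{aligned}
\lambda&=-(G_NG_N^\top)^{-1}G_Nu, & A_N&=\Pi_NA(u,\lambda)\Pi_N,\\
\Sigma&=\epsilon^2I+G_NG_N^\top, & W&=(I-G_N^\top\Sigma^{-1}G_N)^{1/2},
\end{aligned}
$$

and $K=WA_NW$. The square root exists because the eigenvalues of $G_N^\top\Sigma^{-1}G_N$ lie in $[0,1]$. Since $W=I$ on $\ker G_N$, the operator $K-A_N$ has rank at most $2M$. In particular, $\operatorname{Tr}K$ exists. When $K\ge-I$ we put

$$
\ell(\epsilon,N,u)=M\log(2\pi)+\|u\|^2+\epsilon^2|\lambda|^2+\log\det\Sigma+\operatorname{Tr}\log(I+K).
$$

*Step 1: factorization.* Let $\epsilon>0$, $N<\infty$ and $u=u_N^\epsilon$. By eq. (5) we have $\lambda=\epsilon^{-2}(F(u)-y)$, so $2E_\epsilon(u)=\|u\|^2+\epsilon^2|\lambda|^2$. Multiplying out shows that $W^{-2}=I+\epsilon^{-2}G_N^\top G_N$. By eq. (6), the Hessian in eq. (8) is therefore the restriction to $\mathcal K_N$ of

$$
W^{-2}+A_N=W^{-1}(I+K)W^{-1}.
$$

The Hessian at a minimum is nonnegative, and $K$ vanishes on $\mathcal K_N^\perp$, so $K\ge-I$. Since $G_N^\top G_N$ and $G_NG_N^\top$ have the same nonzero eigenvalues, $\epsilon^{2M}\det W^{-2}=\det\Sigma$. Hence

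$$
-2\log\widehat p_N^{\,\epsilon}(y)=\ell(\epsilon,N,u_N^\epsilon).
$$

*Step 2: continuity.* Let $(\epsilon_n,N_n,u_n)\to(\epsilon,\infty,u)$ with $\epsilon\ge0$, and attach the index $n$ to the corresponding quantities. Since $G(u)$ has finite rank, $G(u_n)\Pi_{N_n}\to G(u)$ in norm. As $G(u)G(u)^\top$ is invertible, $\lambda_n$, $\Sigma_n$ and $W_n$ are defined for large $n$ and converge to $\lambda$, $\Sigma$ and $W$. For $W_n$ we use the norm continuity of the square root on nonnegative operators.

Proposition 1 applies to $A_n=\Pi_{N_n}A(u_n,\lambda_n)\Pi_{N_n}$. The differences $K_n-A_n$ converge in operator norm and have rank at most $2M$, so they converge in trace norm. Thus $K_n\to K$ in Hilbert–Schmidt norm and $\operatorname{Tr}K_n\to\operatorname{Tr}K$. If $K_n\ge-I$ for all large $n$, then $K\ge-I$, and Lemma 2 gives

$$
\ell(\epsilon_n,N_n,u_n)\longrightarrow\ell(\epsilon,\infty,u).
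$$

*Step 3: the two limits.* Apply Step 2 twice, first using Lemma 3 and then using $u^\epsilon\to\widehat u$:

$$
-2\log\widehat p_N^{\,\epsilon}(y)=\ell(\epsilon,N,u_N^\epsilon)\xrightarrow[N\to\infty]{}\ell(\epsilon,\infty,u^\epsilon)\xrightarrow[\epsilon\to0]{}\ell(0,\infty,\widehat u).
$$

At the last point $\Sigma=\widehat G\widehat G^\top$ and $W=\widehat Q$. By eq. (5) with $N=\infty$ and Proposition 1, the limit $\widehat A$ exists and is the operator $A(\widehat u,\lambda)$ at this point. Hence $K=\widehat Q\widehat A\widehat Q\in\mathcal S$, and eq. (9) follows.

*Step 4: the trace formula.* We drop the hats. Since $A$ is compact, $H=(I+zA)^{-1}$ exists for all but finitely many $z\in[0,1)$. Fix such a $z$, and note that $I+zK$ is invertible.

If $GHG^\top v=0$, then $h=HG^\top v$ lies in $\ker G$ and

$$
(I+zK)h=Q(I+zA)h=QG^\top v=0 .
$$

Hence $h=0$, and so $v=0$. We may therefore define

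$$
L=H-HG^\top(GHG^\top)^{-1}GH .
$$

We have $GL=0$, so $QL=L$ and $(I+zK)L=Q(I+zA)L=Q$. Consequently $(I+zK)^{-1}K=LAQ$. The finite rank operator $LA(I-Q)$ has trace $\operatorname{tr}[(I-Q)LA]=0$. Thus

$$
\operatorname{Tr}\big[(I+zK)^{-1}K\big]=\operatorname{Tr}[LA]=\operatorname{Tr}[HA]-\operatorname{tr}\big[(GHG^\top)^{-1}GHAHG^\top\big].
$$

Here $\operatorname{Tr}[HA]$ exists because $HA-A=-zHA^2$ is of trace class. Integrating over $z$ and using eq. (2) gives eq. (10). $\square$

## 6 Discussion

### 6.1 Scope of the theorem

Like [5, Theorem 6], Theorem 1 identifies the limit of the Laplace approximations. It does not bound their distance from the true density.

Uniqueness of $u^\epsilon$ enters only through Lemma 3. If there are several minimizers, the theorem holds for any choice with $u_N^\epsilon\to u^\epsilon\to\widehat u$. Step 2 also gives the same limit along any sequence $\epsilon_n\to0$, $N_n\to\infty$ for which $u_{N_n}^{\epsilon_n}\to\widehat u$.

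### 6.2 The explicit kernel of the second variation

We have defined $A$ as the second variation, as Laplace's method requires. In [5, Proposition 2] its kernel is written in the form $\beta(t)\alpha(t\vee s)\beta(s)^\top$. This agrees with eq. (7) when $q=d=1$, but not in general, as the example below shows.

The proof also covers the reading in which the printed kernel defines $A$ throughout, including in $\widehat p_N^{\,\epsilon}$. *Equations (9) and (10) then hold whenever the logarithm in them is defined, that is, whenever $\widehat Q\widehat A\widehat Q$ has no eigenvalue in $(-\infty,-1]$.*

To see this, write $\lambda_j$ for the scaled residuals in the printed kernel. The kernel is then a finite sum of terms $1_{t\vee s\le t_j}k_j(t,s)$, where $k_j$ is continuous and depends continuously on $(u,\lambda)$ in the supremum norm. Properties 1 and 2 hold, and hence so does Proposition 1.

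Self-adjointness of $K$ and the bound $K\ge-I$ were needed only for Lemma 2 and for the invertibility of $I+zK$. Under the stated spectral condition, the inverses $(I+zK)^{-1}$, $0\le z\le1$, exist and are uniformly bounded for all $K$ in a norm neighbourhood of $\widehat Q\widehat A\widehat Q$. By Step 2, this neighbourhood contains the relevant operators for small $\epsilon$ and then large $N$. In it the principal logarithm is $\log(I+K)=\int_0^1(I+zK)^{-1}K\,dz$, which gives eq. (2), and its trace is $\log\det(I+K)$ when $K$ has finite rank. The convergence in Lemma 2 follows by bounded convergence, and the rest of the proof is unchanged.

**Example 1.** Let $q=1$, $d=2$, $b=0$, $x_0=0$ and $\sigma(x)=(\cos x,\sin x)$, and observe $X(1)=y\ne0$. Then $X$ is a standard Brownian motion. We have $|F(u)|\le\|u\|$, with equality only if $u(t)=k\,\sigma(kt)^\top$ for a constant $k$. The estimators are therefore unique, with $k=y/(1+\epsilon^2)$, and Theorem 1 applies.

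At $\widehat u$ we have $U=1$, $\widehat G\widehat G^\top=1$ and $w=-y$. Write $g(t)=g_1(t)\sigma(yt)^\top+g_2(t)\sigma'(yt)^\top$. Then $\widehat Q$ subtracts the mean from $g_1$, and

$$
\langle g,\widehat Ag\rangle=y^2\int_0^1\xi_g^2\,dt-2y\int_0^1g_2\,\xi_g\,dt,\qquad\xi_g(t)=\int_0^tg_1\,ds .
$$

On the plane spanned by $(g_1,g_2)=(\sqrt2\cos n\pi t,0)$ and $(0,\sqrt2\sin n\pi t)$, $n\ge1$, the operator $\widehat Q\widehat A\widehat Q$ has the matrix

$$
K_n=\begin{pmatrix}s_n^2&-s_n\\-s_n&0\end{pmatrix},\qquad s_n=\frac y{n\pi}.
$$

Its eigenvalues are asymptotic to $\pm s_n$. Hence neither $\widehat Q\widehat A\widehat Q$ nor $\log(I+\widehat Q\widehat A\widehat Q)$ is of trace class.

The kernel (7) gives $\operatorname{Tr}\widehat Q\widehat A\widehat Q=y^2/2-y^2/3=y^2/6$. Since $\det(I+K_n)=1$, we obtain

$$
\operatorname{Tr}\log(I+\widehat Q\widehat A\widehat Q)=\frac{y^2}6-\sum_{n\ge1}s_n^2=0 .
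$$

Thus eq. (9) returns the exact standard normal density. The printed kernel of [5] is here $y^2(1-t\vee s)\,\sigma(yt)^\top\sigma(ys)$. It omits the term in $g_2$, and gives $\log(\sinh y/y)$ in place of $0$.

## References

[1] A.A. Agrachev, "Spectrum of the second variation", arXiv:1807.10527, 2018.

[2] G. Ben Arous, "Méthodes de Laplace et de la phase stationnaire sur l'espace de Wiener", *Stochastics*, vol. 25, 125–153, 1988.

[3] J.-M. Bismut, *Large Deviations and the Malliavin Calculus*, Birkhäuser, 1984.

[4] M. Ludewig, "Heat kernel asymptotics, path integrals and infinite-dimensional determinants", arXiv:1607.05891, 2016.

[5] B. Markussen, "Laplace approximation of transition densities posed as Brownian expectations", *Stoch. Proc. Appl.*, vol. 119, 208–231, 2009.

[6] J. Nocedal & S.J. Wright, *Numerical Optimization*, 2nd edition, Springer, 2006.

[7] T. Schorlepp & T. Grafke, "Scalability of the second-order reliability method for stochastic differential equations with multiplicative noise", arXiv:2502.20114, 2025.

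[8] B. Simon, "Notes on infinite determinants of Hilbert space operators", *Adv. Math.*, vol. 24, 244–273, 1977.

[9] U.H. Thygesen, "Transition probabilities for stochastic differential equations using the Laplace approximation: Analysis of the continuous-time limit", arXiv:2503.21399, 2025.
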